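\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rema}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Stochastic ADMM with Reweighted Penalties Attains\\ the Rademacher Complexity up to an Optimal Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Stochastic ADMM is a standard method for learning with a structured regularizer $\|Fw\|_1$, where $F$ is an $m\times d$ matrix. Its adaptive versions compete with the best quadratic proximal function in hindsight. For these regularizers, however, even that benchmark can exceed the statistical error by a factor of about $\sqrt d$.

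\medskip\noindent We adapt the penalty instead. Each constraint has its own penalty, which is halved whenever the constrained variable outgrows its current scale. For every $F$, the resulting stochastic ADMM comes within a factor $O(\log m)$ of the empirical Rademacher complexity of its gradients. It processes $T$ samples in $2T+\tilde O(\sqrt{Tm})$ expected iterations, each a linear solve and a thresholding, and it needs no step size tuning and no bounded domain. We prove that no online algorithm improves the factor $\log m$. We also obtain the same regret for nuclear norms of arbitrary linear maps.
\end{abstract}

\section{Introduction}
The Alternating Direction Method of Multipliers (ADMM)~\cite{GM} is the usual tool when a regularizer is a simple norm of a linear image $Fw$ of the model. Examples include the generalized lasso, total variation on graphs, the overlapping group lasso, and nuclear norms of Hankel matrices. Online and stochastic versions~\cite{WB,Ouyang,Suzuki} use one example per iteration. Zhao, Yang, Zhang and Li~\cite{ZYZL} equipped stochastic ADMM with the adaptive proximal functions of~\cite{DHS,MS}, and obtained bounds comparable to those of the best quadratic proximal function in hindsight.

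Behind their result is the question of whether stochastic ADMM can adapt fully to the data and to $F$. The natural yardstick is the empirical Rademacher complexity of the gradients $g_1,\dots,g_T$,
\[
\Rad_T=\E_\epsilon\max_{\|Fw\|_1\le1}\sum_{t=1}^T\epsilon_t\ip{g_t}{w},
\]
where the $\epsilon_t$ are independent random signs. Every learner suffers this much expected regret when the gradients arrive with random signs. The bounds for quadratic proximal functions, including the later structured ones~\cite{Xie}, can exceed it polynomially; see~\cite{CLD} and Remark~\ref{rem}.

For $F=I$, entropic methods with second order bounds~\cite{SL,CLW} close this gap up to logarithms. To apply them to a general $F$, one must write each gradient as $g_t=F^\top\zeta_t$. The bound depends on the chosen $\zeta_t$, and the best choice depends on future gradients. On graphs, oblivious routing~\cite{Racke} gives a linear rule that loses one more logarithm. For general $F$, every linear rule may lose a factor of order $\sqrt d$, because nearly Euclidean subspaces of $\ell_1$ are badly complemented.

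The closest work is by Foster, Rakhlin and Sridharan~\cite{FRS17}. They asked when regret can be bounded by a multiple of $\Rad_T$, what the best multiple is, and when it can be attained efficiently. Their theorem on UMD spaces implies that a strategy with factor $O(\log m)$ exists here, up to an additive term, in the model where a feature vector is shown before each prediction. Running that strategy requires a Burkholder function of the dual norm. Explicit constructions cover $\ell_p$ and group norms~\cite{FRS17} and the plain nuclear norm ball~\cite{FRS18}, but not the quotient norms created by a general $F$.

\medskip\noindent\textbf{Our contribution}. We determine the best factor for these problems, and show that a simple stochastic ADMM attains it. Its metric \emph{decreases} with the size of the \emph{iterates}, whereas the metric of~\cite{ZYZL} increases with the size of the gradients.
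\begin{itemize}
\item For every $F$, and more generally for sums of Euclidean norms, the method competes with the best $\zeta_1,\dots,\zeta_T$ in hindsight without computing them. On the unit ball its regret is $O(\Rad_T\log m)$ for every gradient sequence (Theorem~\ref{thm:main}, Corollary~\ref{cor}).
\item On composite stochastic problems it uses $O(1)$ ADMM iterations per sample on average, once $T$ exceeds $m$ by logarithmic factors (Theorem~\ref{thm:stoch}).
\item A full matrix variant has the same regret for nuclear norms of linear maps. Each of its steps is a convex--concave program (Theorem~\ref{thm:nuc}).
\item The factor $\log m$ is necessary, even if each gradient is revealed up to sign in advance (Theorem~\ref{thm:lower}). Moreover, for every $F$ and every finite design, the stochastic rate is minimax optimal up to logarithms once $T$ slightly exceeds the size of the design (Proposition~\ref{prop:stat}).
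\end{itemize}
Adaptive penalties have long been used to speed up deterministic ADMM; see~\cite{HYW} and, for per-constraint rules,~\cite{ZJ}. Our rule is closer to the monotone reweighting in electrical flow and reweighted least squares algorithms~\cite{CKMST,EV}. Our potential argument is inspired by the pathwise Doob and Burkholder--Davis--Gundy inequalities~\cite{ABPST,BS}.

\medskip\noindent\textbf{Organization}. The algorithms and their guarantees are in Section 2, the lower bounds in Section 3, and closing remarks in Section 4.

\section{Stochastic ADMM with Reweighted Penalties}

\subsection{Problem Formulation}
We consider the problem
\begin{equation}\label{problem}
\min_{w,v}\ f(w,v):=\E_\xi\ell(w,\xi)+\chi(w)+\varphi(v),\qquad\text{s.t. } Fw-v=0 .
\end{equation}
Here $w\in\R^d$, and $v$ consists of $m$ blocks $v_e$ of any sizes. We write $F_e\ne0$ for the corresponding rows of $F$, $|\cdot|$ for the Euclidean norm, and $\Omega(v)=\sum_e|v_e|$. We make the following assumptions.
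\begin{itemize}
\item $\ell(\cdot,\xi)$ is convex, and $\ell(w)=\E_\xi\ell(w,\xi)$ is finite.
\item $\chi:\R^d\to[0,\infty]$ is closed and convex with $\chi(0)=0$. It may be zero, a ridge term or a constraint.
\item $\varphi$ is convex and $\nu$-Lipschitz with respect to $\Omega$.
\item $F$ is injective. This can be arranged by appending rows that $\varphi$ ignores.
\end{itemize}
The graph-guided SVM of~\cite{Ouyang,ZYZL} is the case $\chi=\frac\gamma2|w|^2$, $\varphi=\nu\Omega$.

Call $\zeta$ a \emph{lift} of $g$ if $F^\top\zeta=g$. By duality,
\[
\|g\|_*:=\max_{\Omega(Fw)\le1}\ip gw=\min_{F^\top\zeta=g}\max_e|\zeta_e| .
\]
For a sequence $g_1,\dots,g_T$, define
\[
\Rad_T=\E_\epsilon\Big\|\sum_{t}\epsilon_tg_t\Big\|_*,\qquad
\Gamma_T=\min_{F^\top\zeta_t=g_t\ \forall t}\ \max_e\Big(\sum_t|\zeta_{t,e}|^2\Big)^{1/2}.
\]
Clearly $\max_t\|g_t\|_*\le\Gamma_T\le(\sum_t\|g_t\|_*^2)^{1/2}$. Also, $\Gamma_T$ does not increase when the $g_t$ are multiplied by numbers in $[-1,1]$. We will use the Khintchine--Kahane inequality~\cite{LO}, which holds in every normed space:
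\begin{equation}\label{KK}
\E\Big\|\sum_t\epsilon_tg_t\Big\|^2\le2\Big(\E\Big\|\sum_t\epsilon_tg_t\Big\|\Big)^2 .
\end{equation}

\begin{prop}\label{prop:gamma}
For every sequence, $\Gamma_T\le\sqrt2\,\Rad_T$.
\end{prop}
\begin{proof}
Let $\zeta(\epsilon)$ be a lift of $\sum_t\epsilon_tg_t$ attaining its dual norm. Then $\zeta_t=\E[\epsilon_t\zeta(\epsilon)]$ is a lift of $g_t$. Bessel's inequality gives $\sum_t|\zeta_{t,e}|^2\le\E|\zeta_e(\epsilon)|^2\le\E\|\sum_t\epsilon_tg_t\|_*^2$. Now apply~\eqref{KK}.
\end{proof}

In round $t$ the learner outputs $w_t$ and then receives $g_t$. In the stochastic setting, $g_t$ is a subgradient of $\ell(\cdot,\xi_t)$ at $w_t$ for a fresh sample $\xi_t$. With $\bar w_T=\frac1T\sum_tw_t$, the regret is
\[
\Reg_T(u)=\sum_{t=1}^T\big[\ip{g_t}{w_t-u}+\chi(w_t)-\chi(u)\big]+T\big[\varphi(F\bar w_T)-\varphi(Fu)\big].
\]
We assume that a bound $G_t\ge\|g_t\|_*$ is known before round $t$, with $G_t$ nondecreasing and $G_1+\nu>0$. This bound is never multiplied by $\sqrt T$, and Corollary~\ref{cor} removes it on bounded domains.

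\subsection{Algorithm}
Constraint $e$ carries a radius $r_e$, initially $\delta_e>0$, and the penalty $\lambda/r_e$. Let $P$ be the block diagonal matrix of these penalties, let $\|y\|_P^2=\ip y{Py}$, and let $S=\sum_er_e$. The linearized augmented Lagrangian is
\[
\mathcal L_t(w,v,\theta)=\ip{g_t}w+\chi(w)+\varphi(v)-\ip\theta{Fw-v}+\tfrac12\|Fw-v\|_P^2+\tfrac12\|F(w-w_t)\|_P^2 .
\]
Algorithm~\ref{alg1} computes an ordinary ADMM step for $\mathcal L_t$. If some block would move by more than its radius, it takes only a fraction of the step, updates the radii, and repeats until the fractions add up to one. The scale $\lambda$ is found by doubling, which divides the rounds into \emph{phases}.

\begin{algorithm}[htpb]
\caption{Stochastic ADMM with Reweighted Penalties.}\label{alg1}
\begin{algorithmic}
\STATE {\bf Initialize:} $\delta_1,\dots,\delta_m>0$, $\lambda=0$, flag $=$ true.
\FOR{$t=1,2,\dots,T$}
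\IF{flag is true or $\lambda<16(G_t+\nu)$}
\STATE Start a phase: $\lambda\leftarrow\max\{2\lambda,16(G_t+\nu)\}$, $w_t=0$, $v=\theta=0$, $r_e=\delta_e$, $Z=V=0$;
\ENDIF
\STATE Output $w_t$, receive $g_t$, and set $x=w_t$, $\tau=1$;
\WHILE{$\tau>0$}
\STATE $\tilde w=\arg\min\mathcal L_t(\cdot,v,\theta)$;\quad $\tilde v=\arg\min\mathcal L_t(\tilde w,\cdot,\theta)$;\quad $\tilde\theta=\theta-P(F\tilde w-\tilde v)$;
\STATE $p=F(\tilde w-w_t)$;\quad $q=\tilde v-v$;\quad $\alpha=\min\{\tau,\ \min_er_e/\max(|p_e|,|q_e|)\}$;
\STATE $x\leftarrow x+\alpha(\tilde w-w_t)$;\quad $v\leftarrow v+\alpha q$;\quad $\theta\leftarrow\theta+\alpha(\tilde\theta-\theta)$;\quad $\tau\leftarrow\tau-\alpha$;
\STATE $V\leftarrow V+\alpha\|p\|_P^2+\alpha(1-\alpha)\|q\|_P^2$;
\STATE Double every $r_e$ with $\max(|F_ex|,|v_e|)>r_e$;
\ENDWHILE
\STATE $w_{t+1}=x$;\quad $Z\leftarrow Z+\ip{g_t}{w_t-w_{t+1}}$;\quad flag $=(Z>V/4+\lambda S/16)$;
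\ENDFOR
\end{algorithmic}
\end{algorithm}

An \emph{iteration} is one pass through the while loop. For the graph-guided SVM it consists of one linear system with matrix $\gamma I+2F^\top PF$ and one soft thresholding. As in~\cite{ZYZL}, subproblems are solved exactly.

Between iterations we always have
\begin{equation}\label{inv}
|F_ex|\le r_e,\qquad|v_e|\le r_e,\qquad|\theta_e|\le\nu .
\end{equation}
Indeed, a block moves by at most $r_e$, so one doubling restores the first two bounds. The third holds because $-\tilde\theta\in\partial\varphi(\tilde v)$ and $\alpha\le1$.

\subsection{Analysis}
Fix $u$ with $\chi(u)<\infty$ and put $a=Fu$. Fix an affine function $\varphi_0\le\varphi$ and call its gradient $-\mu$, so that $|\mu_e|\le\nu$. Define the convex function
\[
\kappa(w)=\chi(w)+\varphi_0(Fw)-\chi(u)-\varphi(a)
\]
and the potential
\[
Q=\sum_e\Big[\frac\lambda{r_e}\Big(\frac{|F_ex|^2+|v_e|^2}2-\ip{F_ex+v_e}{a_e}\Big)+\frac{r_e}{2\lambda}|\theta_e-\mu_e|^2\Big].
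\]
The following lemma is the main step. It shows that growth of the radii contributes a \emph{negative} term, which will later pay for the larger steps that those radii allow.

\begin{lemma}\label{lem:pot}
Consider the first $K$ iterations of round $t$, for any $K$. Let $\Delta$ denote the change of a quantity over these iterations, and let $k_e$ count the doublings of $r_e$ in them. Then
\[
\sum_{j\le K}\alpha_j\big[\ip{g_t}{\tilde w_j-u}+\kappa(\tilde w_j)\big]\le-\Delta Q-\frac{\Delta V}2-\frac{31}{128}\lambda\,\Delta S+2\lambda\sum_ek_e|a_e| .
\]
\end{lemma}
\begin{proof}
Consider one iteration, and put $\tilde y=F\tilde w$ and $z=\tilde\theta-\theta=-P(\tilde y-\tilde v)$. Optimality of $\tilde w$ gives
\[
\ip{g_t}{\tilde w-u}+\chi(\tilde w)-\chi(u)\le\ip{\tilde\theta-Pq-Pp}{\tilde y-a}.
\]
Since $\varphi_0(\tilde v)\le\varphi(\tilde v)$ and $-\tilde\theta\in\partial\varphi(\tilde v)$,
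\[
\varphi_0(\tilde y)-\varphi(a)\le-\ip{\tilde\theta}{\tilde v-a}-\ip\mu{\tilde y-\tilde v}.
\]
Adding these inequalities yields
\[
\ip{g_t}{\tilde w-u}+\kappa(\tilde w)\le-\ip{Pp}{\tilde y-a}-\ip{Pq}{\tilde v-a}-\ip{P^{-1}z}{\tilde\theta-\mu}+\ip qz .
\]
Let $x,v,\theta$ be the values before the move, and put $\Sigma=\|p\|_P^2+\|q\|_P^2+\|z\|_{P^{-1}}^2$. With the radii fixed, the move changes $Q$ by
\[
\Delta'Q=\alpha\ip{Pp}{Fx-a}+\alpha\ip{Pq}{v-a}+\alpha\ip{P^{-1}z}{\theta-\mu}+\tfrac12\alpha^2\Sigma .
\]
Using $\tilde y=Fw_t+p$, and then $2\ip qz\le\|q\|_P^2+\|z\|_{P^{-1}}^2$, we obtain
\begin{align*}
\alpha\big[\ip{g_t}{\tilde w-u}+\kappa(\tilde w)\big]+\Delta'Q
&\le\alpha\ip{Pp}{F(x-w_t)}-(\alpha-\tfrac12\alpha^2)\Sigma+\alpha\ip qz\\
&\le\alpha\ip{Pp}{F(x-w_t)}-(\alpha-\tfrac12\alpha^2)\|p\|_P^2-\tfrac12\alpha(1-\alpha)\|q\|_P^2 .
\end{align*}
Let $s_j=\|p_j\|_{P_j}$. In iteration $j$ we have $F(x-w_t)=\sum_{i<j}\alpha_ip_i$. Penalties only decrease within a phase, so the $P_j$-norm of this vector is at most $\sum_{i<j}\alpha_is_i$. As $\sum_j\alpha_j\le1$, the terms containing $p$ sum to at most
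\[
\tfrac12\Big(\sum_j\alpha_js_j\Big)^2-\sum_j\alpha_js_j^2\le-\tfrac12\sum_j\alpha_js_j^2 .
\]
Hence the right-hand sides sum to at most $-\Delta V/2$.

It remains to account for the doublings. When $r_e$ goes from $r$ to $2r$, we have $r<\max(|F_ex|,|v_e|)\le2r$, and $S$ grows by $r$. Since $\nu\le\lambda/16$, the potential changes by at most
\[
-\frac\lambda{2r}\Big(\frac{r^2}2-4r|a_e|\Big)+\frac{r}{2\lambda}(2\nu)^2\le-\frac{31}{128}\lambda r+2\lambda|a_e| .\qedhere
\]
\end{proof}

Next we bound the number of iterations. Write $\delta_{\min}=\min_e\delta_e$.

\begin{lemma}\label{lem:count}
Every round terminates and multiplies $S$ by at most $7$. If phase $i$ has scale $\lambda_i$ and ends with $V=V_i$, the total number of iterations is at most
\[
2T+\Big(\frac{2T}{\delta_{\min}}\sum_i\frac{V_i}{\lambda_i}\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Call an iteration \emph{short} if $\alpha<\tau$ and $\alpha\le1/2$. At most two iterations per round are not short. In a short iteration, $\alpha\max(|p_e|,|q_e|)=r_e$ for some $e$, so the increment of $V$ satisfies $\alpha\,\Delta V\ge\lambda\delta_{\min}/2$. By Cauchy--Schwarz, any finite set of short iterations therefore has size at most
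\begin{equation}\label{short}
\Big(\frac2{\delta_{\min}}\cdot\sum\alpha\cdot\sum\frac{\Delta V}\lambda\Big)^{1/2}.
\end{equation}
This gives the stated count, once the rounds are known to terminate.

Apply Lemma~\ref{lem:pot} with $u=0$ and $\varphi_0$ tangent to $\varphi$ at $0$. Then $Q\ge0$ and $\kappa(w)\ge-\nu\Omega(Fw)$. If the round starts with $S=S_0$, it starts with $Q\le\frac{129}{128}\lambda S_0$ by~\eqref{inv}. Also $\Omega(F\tilde w_j)\le S_0+s_j\sqrt{S/\lambda}$. So the left side in Lemma~\ref{lem:pot} is at least
\[
-\frac\lambda{16}\Big(S_0+\sqrt{S\,\Delta V/\lambda}\Big)\ge-\frac{\lambda S_0}{16}-\frac{\lambda S+\Delta V}{32}.
\]
Rearranging gives $\lambda S+\Delta V\le7\lambda S_0$ after any number of iterations of the round. By~\eqref{short}, the round terminates.
\end{proof}

\subsection{Diagonal Matrix Penalties}
We can now state the guarantees of Algorithm~\ref{alg1}. The size of a comparator is measured by
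\[
B(u)=\sum_e\Big[\delta_e+|F_eu|\log_2\Big(2+\frac{|F_eu|}{\delta_e}\Big)\Big].
\]
The default choice $\delta_e=R/m$ gives $B(u)\le R\log_2(4+2m)$ whenever $\Omega(Fu)\le R$. Underestimating $R$ costs only a logarithmic factor in $B(u)$.

One can also replace $m$ by $d$. Take an Auerbach basis $b_1,\dots,b_d$ of the norm $\Omega(F\cdot)$, that is, a basis of unit vectors whose coordinate functionals have norm one. Set $\delta_e=\frac Rd\sum_i|F_eb_i|$. Then $\sum_e\delta_e=R$, and $\Omega(Fu)\le R$ implies $|F_eu|\le d\delta_e$. Hence $B(u)\le R\log_2(4+2d)$.

\begin{thm}\label{thm:main}
For every sequence with $\|g_t\|_*\le G_t$ and every $u$ with $\chi(u)<\infty$, Algorithm~\ref{alg1} satisfies
\[
\Reg_T(u)\le900\,(\Gamma_T+G_T+\nu)\,B(u)\le900\,(\sqrt2\,\Rad_T+G_T+\nu)\,B(u).
\]
\end{thm}
\begin{proof}
We first bound $\lambda$. For \emph{any} lift $\zeta_t$ of $g_t$, Young's inequality gives
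\begin{equation}\label{stab}
\ip{g_t}{w_t-w_{t+1}}=-\sum_j\alpha_j\ip{\zeta_t}{p_j}\le\frac{\Delta V}4+\frac1\lambda\sum_er_e|\zeta_{t,e}|^2 .
\end{equation}
Here $\Delta V$ is the increment in round $t$, and the radii may be taken at the end of that round or of any later round of the phase. Summing~\eqref{stab} with the lifts that define $\Gamma_T$ shows that $Z\le V/4+S\Gamma_T^2/\lambda$ after every round. Thus the flag is raised only if $\lambda<4\Gamma_T$, and every scale is at most $\max\{8\Gamma_T,32(G_T+\nu)\}$. The scales at least double, so
\begin{equation}\label{scales}
\sum_i\lambda_i\le64(\Gamma_T+G_T+\nu).
\end{equation}

Now fix a phase and number its rounds $1,\dots,n$. Let $w_{n+1}$, $S$, $V$, $Z$ and $r_e=\delta_e2^{k_e}$ be the values at its end, before any reset. Put $D=\sum_e\delta_e$. The phase starts with $Q\le\lambda D/512$ and, by~\eqref{inv}, ends with $Q\ge-2\lambda\Omega(a)$. Since $w_{t+1}=\sum_j\alpha_j\tilde w_j$, Lemma~\ref{lem:pot} and convexity give
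\begin{equation}\label{ahead}
\sum_{t=1}^n\big[\ip{g_t}{w_{t+1}-u}+\kappa(w_{t+1})\big]\le\frac{\lambda D}4-\frac V2-\frac{31}{128}\lambda S+2\lambda\sum_e(1+k_e)|a_e| .
\end{equation}
Replacing $w_{t+1}$ by $w_t$ on the left adds $Z+\kappa(0)-\kappa(w_{n+1})$.

Before round $n$ we had $Z\le V/4+\lambda S/16$. For round $n$, use~\eqref{stab} with a lift whose blocks have norm at most $\lambda/16$. This gives $Z\le V/4+\frac{17}{256}\lambda S$. Moreover, $\kappa(0)-\kappa(w_{n+1})\le\nu\Omega(Fw_{n+1})\le\lambda S/16$. As $\frac{31}{128}-\frac{17}{256}-\frac1{16}\ge\frac1{16}$, we get
\[
\sum_{t=1}^n\big[\ip{g_t}{w_t-u}+\kappa(w_t)\big]+\frac V4\le\frac{\lambda D}4+\lambda\sum_e\Big[2(1+k_e)|a_e|-\frac{\delta_e2^{k_e}}{16}\Big].
\]
For $b>0$ and every $k$ we have $k-2^k/b\le\log_2(1+b)$. Taking $b=32|a_e|/\delta_e$ bounds the last bracket by $|a_e|\big(12+2\log_2(1+|a_e|/\delta_e)\big)$, and this also holds if $a_e=0$. Therefore
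\begin{equation}\label{phase}
\sum_{t\in\text{phase }i}\big[\ip{g_t}{w_t-u}+\kappa(w_t)\big]+\frac{V_i}4\le14\lambda_iB(u).
\end{equation}
Finally, choose $\varphi_0$ tangent to $\varphi$ at $F\bar w_T$. The sums in~\eqref{phase} then add up to $\Reg_T(u)$. Inequality~\eqref{scales} and Proposition~\ref{prop:gamma} finish the proof.
\end{proof}

For the stochastic problem we obtain both a convergence rate and a bound on the work.

\begin{thm}\label{thm:stoch}
Suppose that the stochastic subgradients satisfy $\|g_t\|_*\le G$, and that~\eqref{problem} has a solution $(w_*,Fw_*)$. Then Algorithm~\ref{alg1} with $G_t=G$ satisfies
\[
\E f(\bar w_T,F\bar w_T)-f(w_*,Fw_*)\le\frac{900\,B(w_*)}T\big(\E\Gamma_T+G+\nu\big).
\]
Its expected number of iterations is at most $2T+11\sqrt{TB(w_*)\log_2(2T)/\delta_{\min}}$. In particular, if $\delta_e=R/m$ and $\Omega(Fw_*)\le R$, the error and the number of iterations are
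\[
O\Big(\frac{R\log(2m)}T(\E\Rad_T+G+\nu)\Big)\qquad\text{and}\qquad2T+O\big(\sqrt{Tm\log(2m)\log(2T)}\big).
\]
\end{thm}
\begin{proof}
By Lemma~\ref{lem:count}, each $w_t$ is bounded by a deterministic constant, so we may take expectations. The conditional mean of $\ip{g_t}{w_t-w_*}$ given the past is at least $\ell(w_t)-\ell(w_*)$. The error bound follows from Theorem~\ref{thm:main} and Jensen's inequality.

Since $\varphi$ is finite and continuous, the subdifferential sum rule provides a tangent $\varphi_0$ of $\varphi$ at $Fw_*$ such that $w_*$ minimizes $\ell+\chi+\varphi_0\circ F$. With this $\varphi_0$ and $u=w_*$, each term $\ip{g_t}{w_t-w_*}+\kappa(w_t)$ has nonnegative conditional mean. The scale used in round $t$ is determined by the past, so the same holds after division by that scale.

The flag is raised only when $\lambda<4\Gamma_T\le4G\sqrt T$, so there are at most $\log_2(2T)$ phases. Divide~\eqref{phase} by $\lambda_i$, sum, and take expectations. This gives $\E\sum_iV_i/\lambda_i\le56B(w_*)\log_2(2T)$. Now apply Lemma~\ref{lem:count} and Jensen's inequality.
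\end{proof}

\begin{cor}\label{cor}
On the ball $\{w:\Omega(Fw)\le R\}$, with no prior bound on the gradients, one can guarantee
\[
\max_{\Omega(Fu)\le R}\sum_{t=1}^T\ip{g_t}{w_t-u}\le CR\,\Gamma_T\log(2\min\{m,d\})\le\sqrt2\,CR\,\Rad_T\log(2\min\{m,d\})
\]
for all $T$ and all sequences, where $C$ is an absolute constant.
\end{cor}
\begin{proof}
Let $\chi$ be the indicator of the ball and let $\varphi=0$. We use Cutkosky's clipping~\cite{Cut}. Set $G_1=0$ and $G_t=\max_{s<t}\|g_s\|_*$. While $G_t=0$, output $0$ and put $\hat g_t=0$. Afterwards, run Algorithm~\ref{alg1} on $\hat g_t=g_tG_t/G_{t+1}$. Then $\|\hat g_t\|_*\le G_t$ and $\sum_t\|g_t-\hat g_t\|_*\le G_{T+1}\le\Gamma_T$. Clipping thus costs at most $2R\Gamma_T$, and it does not increase $\Gamma_T$. Apply Theorem~\ref{thm:main} with the better of the two choices of $\delta_e$.
\end{proof}

\begin{rema}\label{rem}
For $H\succ0$, let $D_H$ be the radius of this ball in the $H$-norm. With the best step size, the proximal function $\frac12\|w\|_H^2$ has the regret bound $D_H(\sum_t\|g_t\|_{H^{-1}}^2)^{1/2}$. The bounds of~\cite{ZYZL} are, up to constants, no smaller than its infimum over $H$. Since $D_H\|g\|_{H^{-1}}\ge R\|g\|_*$, that infimum is at least $R(\sum_t\|g_t\|_*^2)^{1/2}\ge R\Gamma_T$. So Corollary~\ref{cor} is never worse by more than a logarithm.

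It can be much better. Let $F$ stack the identity and the incidence matrix of a graph of bounded degree. Let the gradients be signed coordinate vectors, with each coordinate used $T/d$ times. Then $\|g_t\|_*$ is of order one, so every quadratic bound is at least of order $R\sqrt T$. Lifting through the identity rows gives $\Gamma_T\le\sqrt{T/d}$, so our bound is $O(R\sqrt{T/d}\,\log d)$.
\end{rema}

\subsection{Full Matrix Penalties}
Now let $F$ map $\R^d$ injectively into the symmetric $m\times m$ matrices, and let $\Omega$ be the nuclear norm. Rectangular matrices and sums of nuclear norms reduce to this case by symmetric dilation and block diagonal stacking. We keep the assumptions on $\chi$, $\varphi$ and $G_t$. Writing $\|\cdot\|$ for the operator norm, define
\[
\Gamma_T=\min_{F^\top\zeta_t=g_t\ \forall t}\Big\|\sum_t\zeta_t^2\Big\|^{1/2},\qquad\Gamma_0=0 .
\]
This is a semidefinite program, and $\Gamma_t\le\Gamma_{t-1}+G_t$. Proposition~\ref{prop:gamma} still holds, by Bessel's inequality applied to $\zeta(\epsilon)y$ for unit vectors $y$.

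The radii now form a positive definite matrix $r$. Given $r$, let $\psi=\chi+\varphi\circ F$ and define
\[
\mathcal M_t(w,X;\rho,h)=\frac1\lambda\sum_s\big[\ip{g_s}w+\psi(w)\big]+4\big[\ip X{\log(\rho/\delta)}-\tr\rho\big]+\ip h{Fw}-\tfrac12\tr(rh^2).
\]
The sum runs over the rounds $s\le t$ of the current phase. We minimize over $w$ and $X\succeq\pm Fw$, and maximize over symmetric $\rho\succeq r$ and $h$ with $\|h\|\le2$.

Since $X\succeq0$ and the logarithm is operator concave, $\mathcal M_t$ is closed and convex--concave. Such a function has a saddle point if it is coercive in each group of variables for one fixed value of the other~\cite[Section 2.6]{BNO}. Here we may fix $(w,X)=0$ on one side, and $(\rho,h)=(cI,0)$ with $c$ large on the other, because $\tr X\ge\Omega(Fw)$.

\begin{algorithm}[htpb]
\caption{Full Matrix Reweighting.}\label{alg2}
\begin{algorithmic}
\STATE {\bf Initialize:} $\delta>0$, $\lambda=0$.
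\FOR{$t=1,2,\dots,T$}
\IF{$\lambda<16(\Gamma_{t-1}+G_t+\nu)$}
\STATE Start a phase: $\lambda=32(\Gamma_{t-1}+G_t+\nu)$, $w_t=0$, $r_t=\delta I$;
\ENDIF
\STATE Output $w_t$ and receive $g_t$;
\STATE Let $(w_{t+1},X_{t+1};r_{t+1},h_{t+1})$ be a saddle point of $\mathcal M_t$ with $r=r_t$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $r\circ h=(rh+hr)/2$. The analysis uses the logarithmic--arithmetic mean inequality of Hiai and Kosaki~\cite{HK}: for $r\succ0$ and every matrix $M$,
\begin{equation}\label{mean}
\|J_r(M)\|\le\|r\circ M\|,\qquad\text{where } J_r(M)=\int_0^1r^sMr^{1-s}\,ds .
\end{equation}

\begin{thm}\label{thm:nuc}
For every sequence with $\|g_t\|_*\le G_t$ and every $u$ with $\chi(u)<\infty$, Algorithm~\ref{alg2} satisfies
\[
\Reg_T(u)\le128(\Gamma_T+G_T+\nu)\Big[m\delta+2\Omega(Fu)\log\Big(1+\frac{4\Omega(Fu)}\delta\Big)\Big].
\]
For $\delta=R/m$ and $\Omega(Fu)\le R$, this is $O\big(R(\Rad_T+G_T+\nu)\log(2m)\big)$.
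\end{thm}
\begin{proof}
Fix a phase and number its rounds $1,\dots,n$. Put $Y_t=Fw_t$, $a=Fu$, $h_1=0$, $r_0=r_1$, $D=m\delta$ and $S=\tr r_{n+1}$. Let $\|h\|_t^2=\tr(r_th^2)$ and $V=\sum_t\|h_{t+1}-h_t\|_t^2$.

\emph{Step 1: the radius controls the iterate.}
The derivative of the logarithm at $r$ is
\[
J_r^{-1}(M)=\int_0^\infty(r+sI)^{-1}M(r+sI)^{-1}ds,
\]
which is self-adjoint and order preserving. Let $r=r_{t+1}$. Optimality of $r$ in positive semidefinite directions gives $J_r^{-1}(X_{t+1})\preceq I$, and hence $\|J_r^{-1}(Y_{t+1})\|\le1$. Solve $r\circ M=J_r^{-1}(Y_{t+1})$ and put $h'=J_r(M)$. The maps $J_r$ and $r\circ(\cdot)$ commute, so~\eqref{mean} yields
\[
Y_{t+1}=r_{t+1}\circ h',\qquad\|h'\|\le1 .
\]
In particular, $\Omega(Y_{t+1})\le S$.

By optimality of $h_{t+1}$, the matrix $N_{t+1}=Y_{t+1}-r_t\circ h_{t+1}$ is normal to the ball $\|h\|\le2$ at $h_{t+1}$. Thus $\ip{N_{t+1}}{h_{t+1}}=2\Omega(N_{t+1})$. Since $N_{t+1}=r_t\circ(h'-h_{t+1})+(r_{t+1}-r_t)\circ h'$, we get
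\begin{equation}\label{normal}
\Omega(N_{t+1})\le\ip{N_{t+1}}{h_{t+1}-h'}\le\ip{(r_{t+1}-r_t)\circ h'}{h_{t+1}-h'}\le3\tr(r_{t+1}-r_t).
\end{equation}

\emph{Step 2: the regret of $w_{t+1}$.}
Let $f_t=\ip{g_t}\cdot+\psi$ and $\Lambda_t=\log(r_t/\delta)$. In $\mathcal M_t$, compare the minimizer $(w_{t+1},X_{t+1})$ with $(w_{t+2},X_{t+2})$ for $t<n$, and with $(u,(a^2)^{1/2})$ for $t=n$. Summation by parts gives
\[
\frac1\lambda\sum_t[f_t(w_{t+1})-f_t(u)]\le\Omega(a)\Big(4\log\frac S\delta+2\Big)-4\sum_t\ip{\Lambda_{t+1}-\Lambda_t}{X_{t+1}}-\sum_t\ip{h_{t+1}-h_t}{Y_{t+1}} .
\]
Comparing the maximizer $r_{t+1}$ with $r_t$ shows that the first sum on the right is at least $S-D$. Since $\ip{N_{t+1}}{h_{t+1}-h_t}\ge0$, the second is at least
\[
\sum_t\ip{h_{t+1}-h_t}{r_t\circ h_{t+1}}=\frac V2+\frac12\sum_t\big(\|h_{t+1}\|_t^2-\|h_t\|_t^2\big)\ge\frac V2-2(S-D).
\]
The last step uses $\|h_t\|_t^2-\|h_t\|_{t-1}^2\le4\tr(r_t-r_{t-1})$. Therefore
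\begin{equation}\label{btl}
\frac1\lambda\sum_t[f_t(w_{t+1})-f_t(u)]\le\Omega(a)\Big(4\log\frac S\delta+2\Big)-2(S-D)-\frac V2 .
\end{equation}

\emph{Step 3: from $w_{t+1}$ to $w_t$.}
With $N_1=0$, write
\[
Y_{t+1}-Y_t=r_t\circ(h_{t+1}-h_t)+\big[(r_t-r_{t-1})\circ h_t+N_{t+1}-N_t\big].
\]
By~\eqref{normal}, the nuclear norms of the brackets sum to at most $8S$. By the rule for $\lambda$, the gradients of the phase have lifts with $\|\sum_t\zeta_t^2\|\le(\lambda/16)^2$. In particular $\|\zeta_t\|\le\lambda/16$ and $\sum_t\|\zeta_t\|_t^2\le S\lambda^2/256$. Young's inequality gives
\[
\frac1\lambda\sum_t\ip{g_t}{w_t-w_{t+1}}\le\frac V2+\frac S{512}+\frac S2 .
\]
Also $\psi(0)-\psi(w_{n+1})\le\nu S\le\lambda S/16$. Adding these to~\eqref{btl} and maximizing over $S$, we obtain
\[
\frac1\lambda\sum_t[f_t(w_t)-f_t(u)]\le2D+\Omega(a)\Big(4\log\frac S\delta+2\Big)-S\le2D+4\Omega(a)\log\Big(1+\frac{4\Omega(a)}\delta\Big).
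\]
The scales at least double, so they sum to at most $64(\Gamma_T+G_T+\nu)$. Sum over the phases and apply Jensen's inequality to $\varphi$.
\end{proof}

The error bound of Theorem~\ref{thm:stoch} and the clipping argument of Corollary~\ref{cor} carry over to Algorithm~\ref{alg2}, with the factor $\log(2m)$.

\section{Lower Bounds}

\subsection{The Logarithmic Factor Is Optimal}
We use gradients $g_t=\epsilon_tx_t$, where the $\epsilon_t$ are independent signs and $x_t$ is determined by the earlier signs. For $F=I$, such a sequence with $\Gamma_T=O(1)$ can force only $O(\sqrt{\log m})$ expected regret, by the usual exponential martingale bound. The next theorem shows that a general $F$ is harder.

\begin{thm}\label{thm:lower}
For every large integer $L$ there is a matrix $F$ with $m$ scalar blocks, where $\log_2m=(1+o(1))L$, that has the following property. For every integer $M\ge1$ there is a sequence $g_t=\epsilon_tx_t$ as above such that:
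\begin{enumerate}
\item Every learner on the unit ball has expected regret at least $L/\sqrt2$, even if it is randomized and sees $x_t$ before choosing $w_t$.
\item For every outcome of the signs, $\|g_t\|_*\le M^{-1/2}$ and $\Gamma_T\le9$. If $M=1$, then also $\Rad_T\le6$.
\end{enumerate}
\end{thm}

Thus the best ratio of regret to $\Rad_T$, in the worst case over matrices with at most $m$ rows, is $\Theta(\log m)$. The same holds for nuclear norms, by using diagonal matrices. The term $\Gamma_T\log m$ remains necessary even when the individual gradients are arbitrarily small.

The construction combines nested indicators, as in Garling's example against decoupling in $c_0$~\cite{Garling}, with the Chebyshev approximation of the AND function~\cite{NS}.

\begin{proof}
\emph{The matrix.}
Choose a prime $k\in[L,2L]$ and put $s=\lceil\sqrt L\log_2(2L)\rceil$. Rows are indexed by pairs $(\pi,b)$, where $\pi$ is a polynomial of degree at most $s$ over $\mathbb F_k$ and $b\in\{\pm1\}^L$. Thus $m=k^{s+1}2^L$, as claimed. Let $\mathrm{Av}$ denote the average over rows. Under this average, any $s+1$ of the values $\pi(1),\dots,\pi(L)$ are independent and uniform.

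Let $U$ be the span of all functions
\begin{equation}\label{gens}
(\pi,b)\mapsto\phi\big((\pi(j))_{j\in I}\big)\prod_{j\in I}b_j,\qquad I\subseteq\{1,\dots,L\},\quad\phi\text{ arbitrary}.
\end{equation}
Let the columns of $mF$ be a basis of $U$. We identify $w$ with the function $mFw\in U$, so that its norm is $\mathrm{Av}|w|$. A function $\zeta$ on the rows defines the gradient $w\mapsto\mathrm{Av}(\zeta w)$. Its dual norm is at most $\max|\zeta|$, and it vanishes if $\zeta$ is orthogonal to $U$.

\emph{The sequence.}
Go through the pairs $(j,i)\in\{1,\dots,L\}\times\mathbb F_k$ in increasing order of $j$, spending $M$ rounds on each. Let $\sigma_{j,i}$ be the sign of the sum of the $\epsilon_t$ in these rounds, with ties resolved as $+1$. Define the functions
\[
c_j=b_j\sigma_{j,\pi(j)},\qquad A_j=\mathbf 1\{c_1=\dots=c_{j-1}=1\},\qquad\zeta_{j,i}=A_jb_j\mathbf 1\{\pi(j)=i\}.
\]
In the rounds of $(j,i)$, let $x_t$ be the gradient defined by $-M^{-1/2}\zeta_{j,i}$. It depends only on earlier signs, and $\|x_t\|_*\le M^{-1/2}$.

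\emph{The regret.}
Every learner has expected loss zero. The function $u=\prod_j(1+c_j)$ lies in $U$, is nonnegative, and has average one. On its support all $c_j$ equal $1$, so $\mathrm{Av}(\zeta_{j,i}u)=\sigma_{j,i}/k$. Its loss in the rounds of $(j,i)$ is therefore $-|\sum\epsilon_t|/(k\sqrt M)$. By~\eqref{KK} this has mean at most $-1/(\sqrt2k)$. Summing over the $Lk$ pairs proves the first claim.

\emph{The Rademacher complexity.}
Let $M=1$, fix any $\sigma$, and let $\gamma_{j,i}$ be fresh random signs. Then $\Rad_T$ is the expected dual norm of
\[
\sum_{j,i}\gamma_{j,i}\sigma_{j,i}\zeta_{j,i}=\sum_jA_jc_j\gamma_{j,\pi(j)} .
\]
Put $\bar\gamma_j=\frac1k\sum_i\gamma_{j,i}$. Since $A_jc_j=A_j-2(A_j-A_{j+1})$, this function equals
\begin{equation}\label{three}
-2\sum_j(A_j-A_{j+1})\gamma_{j,\pi(j)}+\sum_jA_j\bar\gamma_j+\sum_jA_j(\gamma_{j,\pi(j)}-\bar\gamma_j).
\end{equation}
On each row, $(A_j)$ is a nonincreasing sequence of zeros and ones. So the first term is at most $2$ in absolute value. The second is bounded by $\max_l|\sum_{j\le l}\bar\gamma_j|$, whose mean is at most $2\sqrt{L/k}\le2$ by Doob's inequality.

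For the third term, let $\mathsf T_s$ be the Chebyshev polynomial of degree $s$, and put
\[
q(y)=\frac{\mathsf T_s\big((L+1-y)/L\big)}{\mathsf T_s(1+1/L)} .
\]
The denominator is at least $\frac12(1+L^{-1/2})^s\ge\frac122^{s/\sqrt L}\ge L$. Hence $q(0)=1$ and $|q|\le1/L$ on $[1,L]$. It follows that $\hat A_j=q\big(\sum_{l<j}(1-c_l)/2\big)$ satisfies $|\hat A_j-A_j|\le1/L$. Replacing every $A_j$ by $\hat A_j$ changes the third term of~\eqref{three} by at most $2$ on each row.

After this replacement, the third term is a linear combination of functions
\[
(\gamma_{j,\pi(j)}-\bar\gamma_j)\prod_{l\in I'}b_l\sigma_{l,\pi(l)},\qquad I'\subseteq\{1,\dots,j-1\},\quad|I'|\le s .
\]
Each of these is orthogonal to every generator~\eqref{gens}. If $I\ne I'$, the average over $b$ vanishes. If $I=I'$, then $\pi(j)$ is uniform and independent of $(\pi(l))_{l\in I}$, so the first factor averages to zero. Thus $\Rad_T\le2+2+2=6$.

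Proposition~\ref{prop:gamma} gives $\Gamma_T\le6\sqrt2<9$ for $M=1$. For general $M$, use the same lifts $M$ times each, multiplied by $\pm M^{-1/2}$.
\end{proof}

\subsection{Near Optimality on Every Design}
Theorem~\ref{thm:lower} concerns the worst matrix $F$ and adversarial sequences. In the stochastic setting, our rate is nearly optimal for each $F$ and each set of feature vectors separately.

Fix $x_1,\dots,x_n\in\R^d$ and put $\Rad=\E\|\sum_i\epsilon_ix_i\|_*$. A sample is a pair $(i,y)$, where $i$ is uniform and the law of $y\in\{\pm1\}$ given $i$ is unknown. The loss is a convex $1$-Lipschitz function of $y\ip{x_i}w$, and the domain is the ball $\Omega(Fw)\le R$.

\begin{prop}\label{prop:stat}
Let $T\ge n\log(2n)$. For every such loss and label law, Algorithm~\ref{alg1} with $\delta_e=R/m$ has expected excess risk $O(R\Rad\log(2m)/\sqrt{nT})$. For the loss $-y\ip{x_i}w$, every estimator has, under some label law, expected excess risk at least
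\[
\frac{R\Rad}{16\sqrt{nT\log(2n)}} .
\]
\end{prop}
The lower bound also covers the hinge loss when $R\max_i\|x_i\|_*\le1$, since the hinge is then affine on the domain.
\begin{proof}
Let $N$ be the largest number of times that any index is sampled. Bounding $\E e^N$ by the sum of the binomial moment generating functions gives $\E N\le\log n+(e-1)T/n\le3T/n$. Reusing the optimal lifts of $x_1,\dots,x_n$ gives $\Gamma_T\le\sqrt{2N}\,\Rad$. Also $G=\max_i\|x_i\|_*\le\Rad$. The upper bound follows from Theorem~\ref{thm:stoch}.

For the lower bound, draw independent uniform signs $\sigma_i$ and let $\E[y\mid i]=b\sigma_i$, where $b=\frac18\sqrt{n/(T\log(2n))}$. Let $Y_i$ be the sum of the labels observed at $i$. The posterior mean of $\sigma_i$ is $s_i=\tanh(Y_i\operatorname{artanh}b)$, so $|s_i|\le b|Y_i|$. Hoeffding's maximal inequality, applied given $\sigma$ and the counts, yields
\[
\E\max_i|s_i|\le b\Big(\frac{3bT}n+\sqrt{\frac{6T\log(2n)}n}\Big)\le\frac12 .
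\]
The law of $(s_i)$ is invariant under sign changes of its coordinates. The contraction principle $\E_\epsilon\|\sum_i\epsilon_is_ix_i\|_*\le\Rad\max_i|s_i|$ therefore gives $\E\|\sum_is_ix_i\|_*\le\Rad/2$. The risk of $w$ is $-\frac bn\ip w{\sum_i\sigma_ix_i}$. So the excess risk of any estimator, averaged over $\sigma$, is at least
\[
\frac{bR}n\Big(\Rad-\E\Big\|\sum_is_ix_i\Big\|_*\Big)\ge\frac{bR\Rad}{2n}.\qedhere
\]
\end{proof}

\section{Conclusion}
For structured sparsity, stochastic ADMM can do polynomially better than the bound of any quadratic proximal function chosen in hindsight. Halving the penalty of a constraint when its variable outgrows its radius brings the method within $O(\log m)$ of the Rademacher complexity for every $F$, and no online method has a better worst-case factor. We leave open whether the overhead of $\tilde O(\sqrt{Tm})$ iterations can be reduced, and whether the saddle point problem of Algorithm~\ref{alg2} can be replaced by ordinary ADMM iterations.

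\end{document}
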